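# Correlation Clustering in General Weighted Graphs by Instant Runoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *correlation clustering*, each edge of a graph carries a nonnegative weight and a label $\langle+\rangle$ or $\langle-\rangle$. We seek a partition of the vertices that minimizes the weight of the $\langle+\rangle$ edges between parts plus the weight of the $\langle-\rangle$ edges inside parts. Demaine, Emanuel, Fiat, and Immorlica used region growing to obtain a deterministic $O(\log n)$-approximation. We give a simpler proof of their theorem, with ratio at most $2\ln n+1$. After solving the usual linear program, we let every edge vote for its nearest vertex and repeatedly eliminate the vertex with the fewest votes. We then carve out balls of one common radius, in reverse order of elimination. The logarithm comes from the fact that the loser among $k$ candidates has at most a $1/k$ share of the vote. The proof needs no region growing, no random permutation, and no separate derandomization argument.

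## 1 Introduction

Many clustering tasks begin with pairwise judgments: two records seem to describe the same person, or two documents seem to treat different topics. Such judgments vary in reliability, may be missing for most pairs, and may contradict one another. The *correlation-clustering problem* of Bansal, Blum, and Chawla [2] asks for the partition that overrules the least total weight of judgments, with no limit on the number of clusters.

The main theorem of Demaine, Emanuel, Fiat, and Immorlica [7], found independently by Charikar, Guruswami, and Wirth [5], is that this problem has a deterministic $O(\log n)$-approximation on arbitrary weighted graphs. Their proofs track the volume of a growing ball. Shorter proofs based on random partitions are known, but they bound only the expected cost of a randomized algorithm. We show that a pigeonhole argument gives the deterministic theorem directly.

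### 1.1 Our Contributions

Write $H_n=1+\frac12+\dots+\frac1n$. We prove the following.

**Theorem 1.1** *There is a deterministic polynomial-time algorithm that, given a weighted labeled graph on $n$ vertices, finds a clustering of cost at most $2H_n-1\le 2\ln n+1$ times the value of the standard linear-programming relaxation, and hence at most $2\ln n+1$ times the optimum.*

The ratio proved in [7] is $\max\{c\ln(n+1),\,c/(c-2)\}$ for a parameter $c>2$. Its smallest value is $2\ln(n+1)+1$, so Theorem 1.1 implies that bound for every $n$ and $c$. The only outside result we use is that linear programs can be solved in polynomial time. We do not revisit the lower bounds of [7] or its result on minor-free graphs.

The proof consists of two short observations about balls and one chain of inequalities. Table 1 compares it with earlier arguments.

| Method | Guarantee | Source of the logarithm | Also needed for the deterministic theorem |
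|---|---|---|---|
| Region growing [5, 7] | Deterministic | Differential inequality for the volume of a ball | Fractional edges, initial volume, trade-off parameter |
| Exponential radii, shifts, or rates [3, 12, 10] | Randomized | Memorylessness and tails of exponentials | Derandomization |
| Random order of centers [4, 1] | Randomized | Record probabilities in a random permutation | Derandomization |
| This paper | Deterministic | The least of $k$ numbers is at most their mean | Nothing |

Table 1: Proofs of the $O(\log n)$ bound.

### 1.2 Related Work

Region growing was developed by Leighton and Rao [11] and applied to multicut by Garg, Vazirani, and Yannakakis [9]. Demaine et al. give two proofs of their theorem. One quotes the region-growing lemma, and the other reduces the problem to multicut and quotes [9].

The closest earlier work, and the simplest earlier approach we know, is the partition of Calinescu, Karloff, and Rabani [4]. It chooses a random order of centers and one random radius, and assigns each point to the first ball that contains it. Adriaens [1, Section 3.2] applies it directly to correlation clustering and describes the resulting expected $O(\log n)$ ratio as folklore.

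We take from this line of work the carving of equal balls in order. We also take the observation that an edge can be decided only by a center closer to it than all earlier centers [4, 8], which is our Lemma 3.2. Lemma 3.1 is standard as well, and its calculation for negative edges appears in [1].

Our contribution is the choice of order. The analysis of a random order ranks the centers by distance from each edge, computes the probability that each precedes all closer ones, and combines this with the independent choice of radius. A deterministic algorithm then requires further work to remove the permutation. We replace all of these steps by one use of the pigeonhole principle, building the order from last to first.

The elimination rule is the familiar instant-runoff rule for elections. Its use here can be viewed as a greedy form of backwards analysis [13]. Deleting the cheapest center at each step also produces a harmonic sum in the $k$-median analysis of Chrobak, Kenyon, and Young [6]. We are not aware of an earlier use of this rule to round the relaxation of correlation clustering or multicut.

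### 1.3 Paper Structure

Section 2 fixes definitions. Section 3 contains the algorithm and the whole proof of Theorem 1.1. Section 4 applies the same proof to graphs with few negative edges and to multicut. Section 5 closes with two questions.

## 2 Preliminaries

### 2.1 Problem Definition

The input is a loopless graph $G=(V,E)$ on $n$ vertices. Each edge $e$ has a rational weight $c_e\ge0$ and is either *positive* (labeled $\langle+\rangle$) or *negative* (labeled $\langle-\rangle$). A *clustering* $\mathbb S$ is a partition of $V$. Its *mistakes* are the positive edges whose endpoints lie in different clusters and the negative edges whose endpoints lie in the same cluster. Its cost $w(\mathbb S)$ is the total weight of its mistakes, and OPT denotes a clustering of least cost.

### 2.2 Notation

A set of vertices *touches* an edge if it contains at least one endpoint. It *violates* a positive edge if it contains exactly one endpoint, and it *violates* a negative edge if it contains both. Thus a cluster that touches a mistake also violates it.

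## 3 $O(\log n)$ Approximation

We first solve a linear program to obtain distances between vertices, and then round these distances to a clustering.

### 3.1 Linear-Programming Formulation

We use the relaxation of [5, 7], which has a variable $x_{uv}$ for every pair of vertices. For an edge $e=(u,v)$, put $y_e=x_{uv}$ if $e$ is positive and $y_e=1-x_{uv}$ if $e$ is negative. The program is

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{e\in E}c_ey_e\\[2mm]
\text{subject to} & x_{uv}=x_{vu}\in[0,1],\quad x_{uu}=0,\quad x_{uv}\le x_{uz}+x_{zv}\qquad(u,v,z\in V).
\end{array}
$$

Any clustering gives a feasible solution whose value is its cost: take distance $0$ within clusters and $1$ between them. Fix an optimal solution $x$, computed in polynomial time, and let $L$ be its value. Then $L\le w(\mathrm{OPT})$.

### 3.2 Rounding in General Graphs

Let $B(z,r)=\{v\in V: x_{zv}\le r\}$. Define the distance from a vertex $z$ to an edge $e=(u,v)$ as $d(z,e)=\min\{x_{zu},x_{zv}\}$. The ball $B(z,r)$ touches $e$ exactly when $d(z,e)\le r$.

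**Algorithm Runoff**

1. Start with every vertex as a candidate. For $k=n,n-1,\dots,1$, hold *round $k$*:
   - Every edge $e$ casts a vote of weight $c_ey_e$ for its nearest remaining candidate, dividing the vote equally if several are nearest.
   - Eliminate a candidate with the smallest total vote and call it $z_k$.
2. For $r\in[0,\frac12)$, let $\mathbb S_r$ be the clustering obtained by assigning each vertex to the first of the balls $B(z_1,r),\dots,B(z_n,r)$ that contains it.
3. Output the cheapest $\mathbb S_r$.

Every vertex lies in its own ball, so $\mathbb S_r$ is a partition of $V$. It depends only on which distances are at most $r$, so it suffices to try the at most $n^2$ radii $r=x_{uv}<\frac12$, including $0$. The algorithm is therefore deterministic and runs in polynomial time.

The candidates in round $k$ are $z_1,\dots,z_k$. Let $E_k$ be the set of edges whose unique nearest candidate in that round is $z_k$, and let $t_k$ be the total vote that $z_k$ receives in it. The $k$ candidates share votes of total weight $L$, and $z_k$ has the least. Hence

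$$
\sum_{e\in E_k}c_ey_e\;\le\;t_k\;\le\;\frac Lk. \tag{1}
$$

We bound the cost of the cheapest $\mathbb S_r$ by its average over $r$. So, for the analysis only, let $r$ be uniform in $[0,\frac12)$.

**Lemma 3.1** *For every vertex $z$ and edge $e$, the ball $B(z,r)$ violates $e$ with probability at most $2y_e$.*

**Proof:** Write $e=(u,v)$ with $x_{zu}\le x_{zv}$. If $e$ is positive, a violation means $x_{zu}\le r<x_{zv}$, and this interval has length at most $x_{uv}=y_e$. If $e$ is negative, a violation implies $x_{uv}\le x_{zu}+x_{zv}\le2r$. Then $r$ lies in $[x_{uv}/2,\frac12)$, an interval of length $y_e/2$. The density of $r$ is $2$. $\square$

**Lemma 3.2** *If $e$ is a mistake of $\mathbb S_r$, then there is a $k$ such that $e\in E_k$ and $B(z_k,r)$ violates $e$.*

**Proof:** Let $B(z_k,r)$ be the first ball that touches $e$. Then $d(z_k,e)\le r<d(z_j,e)$ for all $j<k$, so $e\in E_k$. No earlier ball contains an endpoint of $e$, so this ball and its cluster contain the same endpoints of $e$. The cluster touches the mistake $e$ and so violates it. Hence the ball does too. $\square$

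**Overall approximation.** Neither $z_k$ nor $E_k$ depends on $r$. Applying Lemma 3.2, Lemma 3.1, and (1) in turn gives

$$
\mathbf E\,[w(\mathbb S_r)]
\;\le\;\sum_{k=1}^n\sum_{e\in E_k}c_e\Pr[B(z_k,r)\text{ violates }e]
\;\le\;2\sum_{k=1}^n\sum_{e\in E_k}c_ey_e
\;\le\;2H_nL. \tag{2}
$$

The output costs no more than this average. This proves the $O(\log n)$ approximation, with leading term $2\ln n$.

**The additive constant.** To improve $2H_n$ to $2H_n-1$, we count some divided votes. Every edge $e$ has at least two vertices at distance $0$, since its endpoints are such vertices. Let $z_k$ be the second vertex at distance $0$ from $e$ in the list $z_1,\dots,z_n$. In round $k$, the edge has exactly two nearest candidates. So $e\notin E_k$, yet $e$ contributes $c_ey_e/2$ to $t_k$. Summing over all edges,

$$
\sum_{k=1}^n\sum_{e\in E_k}c_ey_e\;\le\;\sum_{k=1}^nt_k-\frac L2\;\le\;\Bigl(H_n-\frac12\Bigr)L.
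$$

Using this in the last step of (2) bounds the cost by $(2H_n-1)L$. Since $H_n\le\ln n+1$, Theorem 1.1 follows. $\square$

## 4 Relation to Multicut

Through their reduction to multicut, Demaine et al. also obtain a ratio logarithmic in the number of negative edges. We get such a ratio without a reduction, by starting with fewer candidates.

Given a set $Z$ of $q\ge1$ vertices, run Algorithm Runoff with $Z$ as the initial set of candidates and with rounds $q,\dots,1$. In Step 2, put all vertices outside the $q$ balls into one extra cluster.

**Theorem 4.1** *If $Z$ touches every negative edge, this algorithm finds a clustering of cost at most $2H_qL$.*

**Proof:** The balls cover $Z$. So an edge touched by no ball is positive and lies inside the extra cluster, and is not a mistake. The proof of Lemma 3.2 therefore applies unchanged. So do (1), Lemma 3.1, and (2), with $q$ in place of $n$. $\square$

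Taking one endpoint of each negative edge makes $q$ at most the number of negative edges. If there are none, a single cluster has cost $0$.

In the *weighted multicut problem*, we are given a weighted graph and $p$ pairs of distinct vertices $(a_i,b_i)$. We seek a minimum-weight set of edges whose removal disconnects every pair. The $O(\log p)$ bound of [9] follows in the same way.

**Corollary 4.2** *Weighted multicut has a deterministic polynomial-time $2H_p$-approximation.*

**Proof:** Label all edges positive and add the constraints $x_{a_ib_i}=1$ to the linear program. The components left by an optimal multicut give a feasible solution, so the new value $L$ is at most the weight of that multicut. Our rounding analysis uses only that $x$ is feasible and has value $L$, so Theorem 4.1 applies with $Z=\{a_1,\dots,a_p\}$. The cluster of $a_i$ lies in a ball of radius less than $\frac12$ and hence cannot contain $b_i$. The edges between clusters thus form a multicut of weight at most $2H_pL$. $\square$

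## 5 Conclusion

Once the centers are ordered by instant runoff, the deterministic $O(\log n)$ approximation for weighted correlation clustering follows from the triangle inequality and averaging. The $\Omega(\log n)$ integrality gap proved in [5, 7] shows that any rounding of this relaxation must lose a logarithmic factor against its value.

Two questions remain. Can an equally short argument lower the leading constant $2$? And can votes be computed from the input graph alone, so as to obtain the same guarantee without solving a linear program?
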